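# Short proofs of approximation bounds for metric maximum clustering with given cluster sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a finite metric space and a list of sizes, we seek disjoint clusters of these sizes with the largest possible sum of distances inside the clusters. Hassin and Rubinstein proved that their randomized algorithm has expected approximation ratio at least $\frac12-\frac3k$ when the smallest size $k$ exceeds 6. We give a shorter proof, by averaging, which yields $\frac12-\frac3{2k}$ for the same algorithm whenever $k\ge3$. A second, independent argument dispenses with maximum matchings and randomization. It shows that a greedy algorithm has ratio at least $\frac12$ for all cluster sizes.

*Keywords:* Approximation algorithms; Metric clustering; Matchings; Greedy algorithms

## 1. Introduction

An instance of METRIC MAXIMUM CLUSTERING WITH GIVEN CLUSTER SIZES specifies a complete graph on a set $V$ of $n$ vertices, nonnegative edge weights $w$ obeying the triangle inequality, and positive integers $c_1\ge\dots\ge c_p$ whose sum is at most $n$. A solution is a family of disjoint sets $C_1,\dots,C_p\subseteq V$ with $|C_i|=c_i$. Its weight, to be maximized, is the total weight of the edges that lie within a cluster. We write $k=c_p$.

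Hassin and Rubinstein obtained the ratio $1/(2\sqrt2)$ in [4], and a ratio tending to $3/8$ for large $k$ in [5]. The main theorem of [6] states that their Algorithm *Metric* has expected ratio at least $\frac12-\frac3k$ for $k>6$. Chen, Tanahashi and Sekiyama [1] raised the ratio to $\frac12-\frac2k+\frac1{k(k-1)}$ and gave a derandomization.¹ Equal sizes were treated in [2,7]. For a single cluster, Hassin, Rubinstein and Tamir [7] obtained the ratio $\frac12$ by repeatedly taking a heaviest edge. Zhang and Gionis [8] adapted that rule to a more general problem, in which each cluster has its own admissible vertices, and obtained the ratio $\frac16$.

In Section 2 we prove the theorem of [6], for the unchanged algorithm, with the stronger bound $\frac12-\frac3{2k}$ for $k\ge3$. The estimate of the algorithm's gain in one round comes from [6] and is reproved here. The simplification lies in the comparison with the optimum. The proof in [6] builds greedy matchings inside the optimal clusters, decomposes the optimum along them, treats the leftover vertices, and absorbs an error term by a further metric lemma. We replace all of this by one averaging step. Comparing a maximum matching with an average edge weight is familiar from the case of equal sizes [2,7]; here we do it in every round.

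In Section 3 we simplify the algorithm as well, and obtain the ratio $\frac12$ deterministically for arbitrary sizes. This algorithm combines the heaviest-edge rule of [7] with the preference of [6] for the clusters with the most free places. Its analysis uses the standard device of charging an optimal edge to the first greedy edge that meets it (see, e.g., [8]), followed by the rearrangement inequality. Neither section depends on the other.

Throughout, $O_1,\dots,O_p$ is an optimal solution with $|O_i|=c_i$. The weight of the edges inside $O_i$ is $w(O_i)$, and $opt=\sum_i w(O_i)$. An *$m$-matching* consists of $m$ pairwise disjoint edges, and it is *maximum* if no $m$-matching is heavier. A matching $M$ has weight $w(M)$ and covers the vertex set $V(M)$. The triangle inequality is used only in the form

$$w(v,a)+w(v,b)\ge w(e)\qquad\text{for } e=\{a,b\},\ v\notin e. \tag{1}$$

The following fact, also proved in [6], is needed only to show that Algorithm *Metric* is well defined. We include the usual augmenting-path argument.

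**Lemma 1.** *If $M$ is a maximum $m$-matching and $2m+2\le n$, then some maximum $(m+1)$-matching covers $V(M)$.*

**Proof.** Take a maximum $(m+1)$-matching $N$. Since $|N|>|M|$, some component $P$ of $M\triangle N$ is an alternating path whose first and last edges are in $N$. Then $M\triangle P$ is an $(m+1)$-matching covering $V(M)$, and $N\triangle P$ is an $m$-matching. Their weights add up to $w(M)+w(N)$. As $w(N\triangle P)\le w(M)$, we get $w(M\triangle P)\ge w(N)$. $\square$

## 2. The matching algorithm

Put $h_i=\lfloor c_i/2\rfloor$ and $q=h_1$. Algorithm *Metric* of [6], restated in Fig. 1, runs for $q$ rounds. In each round, the clusters with room for the greatest number of pairs are *active*, and each of them receives one pair. Equivalently, $C_i$ is active in the last $h_i$ rounds. After round $j$ it therefore holds

$$t_{ij}=\max\{0,\ h_i-q+j\}$$

pairs. Let $m_j=\sum_i t_{ij}$, so that $r_j=m_j-m_{j-1}$ clusters are active in round $j$.

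> ***Metric***
>
> 1. Start with empty clusters and $M_0=\emptyset$.
> 2. For $j=1,\dots,q$:
>    - Find a maximum $m_j$-matching $M_j$ that covers $V(M_{j-1})$. (One exists by repeated use of Lemma 1.)
>    - Distribute the $2r_j$ vertices of $V(M_j)\setminus V(M_{j-1})$ uniformly at random among the active clusters, two per cluster.
> 3. Complete each cluster with odd $c_i$ by a random unused vertex.

*Fig. 1. The algorithm of Hassin and Rubinstein.*

Write $W_j$ for the maximum weight of an $m_j$-matching, and $\mu_i=w(O_i)/\binom{c_i}{2}$ for the average weight of an edge in $O_i$. In this section we assume $k\ge3$.

**Lemma 2.** *$W_j\ge\sum_{i=1}^p t_{ij}\,\mu_i$ for $j=1,\dots,q$.*

**Proof.** In each $O_i$ choose a $t_{ij}$-matching uniformly at random. All edges of $O_i$ are equally likely to be chosen, so this matching has expected weight $t_{ij}\mu_i$. The union of the $p$ matchings is an $m_j$-matching, so its weight never exceeds $W_j$. $\square$

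**Theorem 1.** *For $k\ge3$, the expected weight $apx$ of the output of Algorithm Metric is at least $(\frac12-\frac3{2k})\,opt$. In particular, it is at least $(\frac12-\frac3k)\,opt$ for $k>6$.*

**Proof.** Fix the outcome of the first $j$ rounds, where $1\le j<q$, and let $v$ be a vertex placed in round $j+1$. Every nonempty cluster is active in this round, so $v$ joins the cluster of any given $u\in V(M_j)$ with probability $1/r_{j+1}$. Summing (1) over $e\in M_j$ gives $\sum_{u\in V(M_j)}w(v,u)\ge W_j$. Hence the edges from $v$ to the vertices placed in its cluster in earlier rounds have expected weight at least $W_j/r_{j+1}$. There are $2r_{j+1}$ such vertices $v$, so round $j+1$ adds at least $2W_j$ in expectation.

The nonzero terms among $t_{i1},\dots,t_{i,q-1}$ are $1,2,\dots,h_i-1$. By Lemma 2,

$$apx\ \ge\ 2\sum_{j=1}^{q-1}W_j\ \ge\ 2\sum_{i=1}^p\mu_i\sum_{j=1}^{q-1}t_{ij}\ =\ \sum_{i=1}^p h_i(h_i-1)\,\mu_i .$$

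Finally, $h_i\ge(c_i-1)/2\ge1$, so

$$h_i(h_i-1)\,\mu_i\ \ge\ \frac{(c_i-1)(c_i-3)}{4}\cdot\frac{2\,w(O_i)}{c_i(c_i-1)}\ =\ \Big(\frac12-\frac3{2c_i}\Big)w(O_i).$$

Sum over $i$ and use $c_i\ge k$. $\square$

## 3. The greedy algorithm

The sizes are now arbitrary. We may assume $c_1\ge2$, since otherwise every solution has weight zero. A cluster $C_i$ under construction has $c_i-|C_i|$ *free places*.

Algorithm *Greedy* is shown in Fig. 2. It never runs out of vertices, because $\sum_i c_i\le n$. It can be implemented in $O(n^2\log n)$ time by sorting the edges once.

> ***Greedy***
>
> 1. Start with empty clusters.
> 2. While some cluster has at least two free places:
>    - Take a heaviest edge with both ends unused.
>    - Put both ends into a cluster with the most free places.
> 3. Fill the remaining places with arbitrary unused vertices.

*Fig. 2. Algorithm Greedy.*

Let $e_1,\dots,e_m$ be the selected edges, in order. Let $s_t$ be the number of free places in the cluster receiving $e_t$, just before it does so. By the two greedy choices, both $w(e_t)$ and $s_t$ are nonincreasing in $t$. Put

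$$B=\sum_{t=1}^m(s_t-1)\,w(e_t).$$

We use the rearrangement inequality [3, Section 10.2]: if $x_1\ge\dots\ge x_n$ and $y_1\ge\dots\ge y_n$, then $\sum_a x_{\pi(a)}y_a\le\sum_a x_ay_a$ for every permutation $\pi$.

**Lemma 3.** *$opt\le2B$.*

**Proof.** Order $V$ by listing the ends of $e_1$, then those of $e_2$, and so on, with all remaining vertices last. For $v\in e_t$ set $x_v=s_t-1$ and $y_v=w(e_t)$. For the remaining vertices set $x_v=0$ and $y_v=w(e_m)$. Both $x$ and $y$ are nonnegative and nonincreasing along the list. They have two further properties.

(a) *If $v$ precedes $u$, then $w(v,u)\le y_v$.* Indeed, both vertices were still available when the edge defining $y_v$ was selected.

(b) *If $v$ is the $r$th vertex of $C_i$ in the list, then $x_v\ge c_i-r$.* Indeed, if $v\in e_t$, then $C_i$ held at most $r-1$ vertices before receiving $e_t$, so $s_t\ge c_i-r+1$. Otherwise $r=c_i$.

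Let $\pi$ be a permutation of $V$ that sends the $r$th vertex of $O_i$ to the $r$th vertex of $C_i$, for all $i$ and $r$. The $r$th vertex $v$ of $O_i$ has $c_i-r$ edges to later vertices of $O_i$. By (a) and (b), these edges weigh at most $x_{\pi(v)}y_v$ in total. Summing and rearranging,

$$opt\ \le\ \sum_{v\in V}x_{\pi(v)}\,y_v\ \le\ \sum_{v\in V}x_v\,y_v\ =\ 2B.\qquad\square$$

**Theorem 2.** *On every instance of the metric problem, the output of Algorithm Greedy has weight at least $\frac12\,opt$.*

**Proof.** Exactly $s_t-2$ vertices enter the cluster of $e_t$ after $e_t$ does. By (1), the two edges joining any one of them to the ends of $e_t$ weigh at least $w(e_t)$ together. Including $e_t$ itself, this accounts for weight at least $(s_t-1)w(e_t)$. No edge is counted twice, since an edge is counted only at the first step that places one of its ends. The output therefore weighs at least $B$, which is at least $\frac12\,opt$ by Lemma 3. $\square$

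---

¹ The bound of Theorem 1 exceeds this one for every $k>3$. We rely on the abstract of [1] for its results and have not compared its proof with that of Section 2.
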